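\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{assume}{Assumption SXDH}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\ML}{\hat\theta_{\mathrm{ML}}}
\newcommand{\CL}{\hat\theta_{\mathrm{CL}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\begin{center}\textsc{#1}\end{center}}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \emph{#1}}
\begin{document}

\begin{center}
{\LARGE\bf Composite likelihood and the limits of polynomial-time efficiency in binary graphical models with symmetry}
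\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{ABSTRACT}
\medskip

Composite likelihood gives up statistical efficiency in order to save computation. This article shows, under a standard cryptographic assumption, that the sacrifice can be unavoidable. We study the binary graphical model with one edge colour, namely the antiferromagnetic Ising model with a single parameter $\theta$ in a compact interval. The graph is known, with $p$ vertices and degree at most a fixed $\Delta\ge3$, and there are polynomially many observations, $n\ge p^2$. Maximum likelihood attains the Cram\'er--Rao bound asymptotically, uniformly over these graphs. If the interval lies below $\theta_\Delta=\artanh\{1/(\Delta-1)\}$, so does a polynomial-time estimator. If it extends above $\theta_\Delta$, then under the symmetric external Diffie--Hellman assumption every polynomial-time estimator has worst-case efficiency $O(1/p)$. Composite likelihood attains this order. Under the same conditions there are, for each $\varepsilon>0$, instances on which maximum likelihood reduces the maximal risk of composite likelihood by a factor of order $p$, while no polynomial-time estimator reduces it by more than a fraction $\varepsilon$.

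\head{1. Introduction}

A graphical model with symmetry is specified by a coloured graph, in which edges of the same colour share a parameter (H\o jsgaard and Lauritzen (2008)). In the simplest case all edges of a graph $G=(V,E)$ on $p$ vertices have one colour, and the density with respect to a product measure is
\begin{equation}\label{model}
P_{G,\theta}(x)=\frac{\exp\{-\theta T(x)\}}{Z_G(\theta)},\qquad T(x)=\sum_{uv\in E}x_ux_v .
\end{equation}
A Gaussian product measure gives an RCON model with common off-diagonal concentration $\theta$. Counting measure on $\{-1,1\}^p$ gives the Ising model, which is antiferromagnetic for $\theta>0$. In both cases the expensive part of the likelihood is $Z_G(\theta)$. Gao and Massam (2012) avoided it in coloured Gaussian models by using the composite likelihood built from conditional distributions (Besag (1975), Lindsay (1988)). They showed that their penalized estimator behaves like the composite likelihood estimator of the true submodel. Its variance is therefore governed by the Godambe information, which can be much smaller than the Fisher information.

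This raises a basic question about the method. Is the lost information the price of fast computation, or could a better fast estimator recover it? For Gaussian data $Z_G$ is given by a determinant, so only a polynomial amount of computation is at stake. For binary data the known general algorithms for $Z_G$ take exponential time, and the question is whether the Cram\'er--Rao bound can be reached at all. We treat the binary case.

Many authors have worked on recovering the information. Liang and Jordan (2008), Dillon and Lebanon (2010), and Lindsay, Yi and Sun (2011) studied the choice of components and weights. Uehara et al.\ (2020) obtained efficient estimators without normalizing constants when $p$ is fixed and $n\to\infty$. Shah, Shah and Wornell (2023) asked, for a class of truncated exponential families, whether a single estimator can be both computationally and statistically efficient. The known negative results concern restricted procedures. Koehler, Heckett and Risteski (2023) related the inefficiency of score matching and its relatives to poor isoperimetry. Pabbaraju et al.\ (2023) gave a family whose likelihood is hard to optimize by standard methods. Bresler, Gamarnik and Shah (2014) and Montanari (2015) proved that estimation from the sufficient statistic alone is hard. Their results do not apply to estimators that read the whole sample, as composite likelihood does. Hardness with access to samples is known for identity testing (Bez\'akov\'a et al.\ (2020)) and for fields with hidden vertices (Bogdanov, Mossel and Vadhan (2008)), and cryptographic gaps in sample size are known for concept learning (Decatur, Goldreich and Ron (1999)). We know of no earlier result that separates all polynomial-time estimators from the Cram\'er--Rao bound in a fully observed graphical model.

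In this article we prove such a separation and determine its order. The degree is at most $\Delta\ge 3$, the parameter lies in a compact interval $\Theta\subset(0,\infty)$, and $n\ge p^2$ is polynomial in $p$. The table gives the efficiency in the worst case over graphs and parameter values, with $\theta_\Delta=\artanh\{1/(\Delta-1)\}$.
\begin{center}
\begin{tabular}{lcc}
\hline\hline
 & $\max\Theta<\theta_\Delta$ & $\max\Theta>\theta_\Delta$\\ \hline
maximum likelihood & $\ge1-o(1)$ & $\ge1-o(1)$\\
best polynomial-time estimator & $\ge1-o(1)$ & of order $1/p$\\
composite likelihood & bounded away from $0$ & of order $1/p$\\
\hline\hline
\end{tabular}
\end{center}
The main result is the upper bound $O(1/p)$ in the last column. It is conditional on the symmetric external Diffie--Hellman assumption (SXDH) of pairing-based cryptography, stated in Section 2.2. Some assumption is needed, since the bound is false if $\mathrm P=\mathrm{NP}$. The lower bounds in the table are unconditional and follow from familiar arguments.

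The threshold $\theta_\Delta$ is the one above which $Z_G$ is hard to approximate (Sly and Sun (2014), Galanis, \v Stefankovi\v c and Vigoda (2016)). That fact does not settle our question. An estimator is given samples from the model, so a reduction has to produce them, and the problem has to remain hard once they are seen. We construct a model with two phases whose odds change very quickly with $\theta$. The observed frequencies of the phases carry information of order $p^2$ per observation. To use this information one must know how many states each phase contains. We make one of these numbers an encrypted integer which stays hidden even from someone who holds samples. For a polynomial-time estimator it acts as an unknown nuisance parameter, and only information of order $p$ is left.

The remaining sections are arranged as follows. Section 2.1 defines the estimators and their efficiency. Section 2.2 constructs sets of hidden size, and Section 2.3 represents them by graphs. Section 2.4 proves the two theorems. Section 3 draws consequences for the design of composite likelihoods and for the oracle property. The graph construction is carried out in the Appendix.

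\head{2. Method}
\head{2.1 Composite likelihood and efficiency}

Fix $\Delta\ge3$ and a nondegenerate compact interval $\Theta\subset(0,\infty)$ with rational endpoints. Let $\cG_p$ be the set of simple graphs on $p$ vertices with at least one edge and degree at most $\Delta$. We observe $G\in\cG_p$ and $n$ independent vectors from \eqref{model} on $\{-1,1\}^p$, where $\theta\in\Theta$. Throughout, $n=n(p)$ satisfies $p^2\le n\le p^{O(1)}$, and limits are taken as $p\to\infty$. The letters $c,C$ denote positive constants that do not depend on $p$, $n$, $G$, $\theta$ or the estimator. They may change from line to line.

All estimators take values in $\Theta$, since projecting on $\Theta$ can only reduce the error. We call an estimator \emph{polynomial} if it is computed from $G$ and the sample by randomized Boolean circuits of size $p^{O(1)}$. This includes every randomized polynomial-time algorithm. The Fisher information of one observation is $I_G(\theta)=\var_\theta T$. We write $\MSE_{G,\theta}(\hat\theta)=\E_{G,\theta}(\hat\theta-\theta)^2$ and define the worst-case efficiency
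$$
\eff_p(\hat\theta)=\inf_{G\in\cG_p,\ \theta\in\Theta}\ \frac{1}{n\,I_G(\theta)\,\MSE_{G,\theta}(\hat\theta)} .
$$

Let $s_v$ be the sum of $x_u$ over the neighbours $u$ of $v$. The composite log-likelihood of one observation and its score are
$$
\ell_c(\theta)=-\sum_{v}\{\theta x_vs_v+\log(2\cosh\theta s_v)\},\qquad
\psi(\theta)=-\sum_v s_v(x_v+\tanh\theta s_v).
$$
A bar denotes an average over the sample. Let $\CL$ maximize $\bar\ell_c$ over $\Theta$, and let $\ML$ maximize the likelihood over $\Theta$. Since $\bar\psi$ is nonincreasing, bisection computes $\CL$ to exponential accuracy in polynomial time. Monotonicity also gives
\begin{equation}\label{clip}
|\bar\psi(\CL)-\bar\psi(\theta)|\le|\bar\psi(\theta)|,\qquad\theta\in\Theta .
\end{equation}

\head{2.2 Sets of hidden size}

A quantity is \emph{negligible} if it tends to zero faster than every inverse power of the size parameter. Two sequences of distributions are \emph{indistinguishable} if the acceptance probabilities of any polynomial-size sequence of circuits differ negligibly between them.

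\begin{assume}
There is a randomized algorithm, running in time polynomial in $\lambda$, that outputs a prime $q\ge2^\lambda$, cyclic groups $\mathbb G_1,\mathbb G_2,\mathbb G_3$ of order $q$, generators $g_1,g_2$ of the first two, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_3$. Elements have unique encodings of polynomial length. Membership, the group operations and the bilinear map are computable in polynomial time. Write $[a]_i=g_i^a$, entrywise for vectors. For $i=1,2$ and independent uniform $s,r,z\in\mathbb F_q$, the triples $[(s,r,rs)]_i$ and $[(s,r,z)]_i$ are indistinguishable, given the description of the groups.
\end{assume}

The next lemma uses the commitments and proofs of Groth and Sahai (2012), which are based on this assumption. What we add is a count of all accepted transcripts for a suitable system of equations. The count turns out to encode a secret integer.

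\begin{lem}\label{hidden}
Assume SXDH. There is a polynomial-time randomized algorithm which, given $\lambda$, an integer $1\le N\le2^{\lambda-1}$ and a bit $\beta$, outputs a key and any requested number of strings. The strings are independent and identically distributed given the key. The key determines an integer $M$, computable in polynomial time, and a set $A$ of strings of one polynomial length, with membership decidable in polynomial time. Moreover:
\begin{enumerate}
\item[(i)] If $\beta=1$, then $|A|=NM$ and the strings are uniform on $A$.
\item[(ii)] If $\beta=0$, the joint law of the key and the strings does not depend on $N$.
\item[(iii)] For any sequence $N=N(\lambda)$, the cases $\beta=0$ and $\beta=1$ are indistinguishable from the key and polynomially many strings.
\end{enumerate}
\end{lem}

\begin{proof}
Put $l=\lambda-1$ and $k=2l$. Consider vectors $\alpha=(\alpha_0,\dots,\alpha_{k+1})^T$ and $\alpha'=(\alpha'_0,\dots,\alpha'_k)^T$ over $\mathbb F_q$ with $\alpha_0=\alpha'_0=1$ and $\alpha_{k+1}=N-1$. Impose the $2k+1$ equations
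\begin{equation}\label{system}
\begin{gathered}
\alpha_i\alpha'_0-\alpha_0\alpha'_i=0,\qquad \alpha_i(\alpha'_0-\alpha'_i)=0\qquad(1\le i\le k),\\
\Big\{\sum_{i=1}^l2^{i-1}(\alpha_i+\alpha_{l+i})-\alpha_{k+1}\Big\}\alpha'_0=0 .
\end{gathered}
\end{equation}
Each has the form $\alpha^T\Gamma\alpha'=0$ for a matrix $\Gamma$ that does not depend on $N$. They say that $\alpha_i=\alpha'_i$ are the binary digits of two $l$-digit integers whose sum is $N-1$ modulo $q$. The sum is less than $q$, so there are exactly $N$ solutions, and a uniform solution is easy to draw.

Choose $s,r,s',r',h_{k+1}$ independently and uniformly in $\mathbb F_q$. Set
$$
u=\binom1s,\quad w=ru+\binom0\beta,\quad u'=\binom1{s'},\quad w'=r'u'+\binom0\beta,
$$
and $d_0=w$, $d'_0=w'$, $d_{k+1}=(N-1)w+h_{k+1}u$. The key consists of the groups and of $[u]_1$, $[w]_1$, $[d_{k+1}]_1$, $[u']_2$, $[w']_2$. A string lists $[d_i]_1,[d'_i]_2$ for $1\le i\le k$, and $[\pi_\Gamma]_1,[\pi'_\Gamma]_2$ for each equation, where all these vectors lie in $\mathbb F_q^2$. Let $D=(d_0,\dots,d_{k+1})$ and $D'=(d'_0,\dots,d'_k)$. The string belongs to $A$ if
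\begin{equation}\label{verify}
D\Gamma D'^T=\pi_\Gamma u'^T+u\pi_\Gamma'^T\qquad\text{for every }\Gamma .
\end{equation}
This can be checked with the bilinear map.

Put $\tilde u=(-s,1)$ and $\tilde u'=(-s',1)$. The map $(\pi,\pi')\mapsto\pi u'^T+u\pi'^T$ has the one-dimensional kernel spanned by $(u,-u')$. Its image is therefore the three-dimensional space of matrices $Y$ with $\tilde uY\tilde u'^T=0$. Hence each equation in \eqref{verify} has $q$ solutions $(\pi_\Gamma,\pi'_\Gamma)$ if $(\tilde uD)\Gamma(\tilde u'D')^T=0$, and none otherwise. When $\beta=1$ we have $\tilde ud_0=\tilde u'd'_0=1$ and $\tilde ud_{k+1}=N-1$. The condition is then that $\tilde uD$ and $\tilde u'D'$ solve \eqref{system}. Each solution comes from $q^{2k}$ pairs $(D,D')$. Thus $|A|=NM$ with $M=q^{4k+1}$.

To generate a string, draw a uniform solution $(\alpha,\alpha')$ and uniform scalars $h_i,h'_i$ $(1\le i\le k)$ and $z_\Gamma$. With $h_0=h'_0=0$, put
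\begin{gather*}
D=w\alpha^T+uh^T,\qquad D'=w'\alpha'^T+u'h'^T,\\
\pi_\Gamma=(\alpha^T\Gamma h')w+z_\Gamma u,\qquad \pi'_\Gamma=D'\Gamma^Th-z_\Gamma u' .
\end{gather*}
Expanding $D\Gamma D'^T$ and using $\alpha^T\Gamma\alpha'=0$ gives \eqref{verify}. Given $D$ and $D'$, the pairs $(\pi_\Gamma,\pi'_\Gamma)$ are independent and uniform over their $q$ possible values. If $\beta=1$, then $(u,w)$ and $(u',w')$ are bases, so $(D,D')$ is uniform over the $Nq^{2k}$ admissible pairs. This proves (i). If $\beta=0$, then $d_1,\dots,d_{k+1}$ and $d'_1,\dots,d'_k$ are independent uniform multiples of $u$ and $u'$, whatever $N$, $\alpha$ and $\alpha'$ are. This proves (ii).

The key and the strings can be computed by group operations from $N$, $[(s,r,rs+\beta)]_1$ and $[(s',r',r's'+\beta)]_2$. For either value of $\beta$, SXDH lets us replace first one of these triples and then the other by a uniform triple. The resulting law does not depend on $\beta$, which proves (iii).
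\end{proof}

\head{2.3 Graphs that represent a set}

We next turn a circuit into a graph. The input of the circuit is written $(b,y)$, where the first bit is coded as $b=\pm1$. Let $A_\pm$ be the set of $y$ for which $(\pm1,y)$ is accepted. An observation from the graph will be, in effect, a noisy copy of an accepted input.

\begin{lem}\label{embed}
Fix $\theta_0>\theta_\Delta$ and put $\Theta_p=[\theta_0-1/p,\theta_0+1/p]$. There are constants $\gamma,c_0,C_0>0$ and, for all large $p$, a function $\Lambda:\Theta_p\to[-C_0,C_0]$ with the following property. To every circuit $\cC$ with at most $p^\gamma$ wires one can attach a graph $G\in\cG_p$, numbers $R_\theta(b,y)$ and laws $Q_\theta(\cdot\mid b,y)$ on $\{-1,1\}^p$, smooth in $\theta\in\Theta_p$, such that:
\begin{enumerate}
\item[(i)] For every input, $|R_\theta|\le1$, $|\partial_\theta R_\theta|\le C_0$, and $Q_\theta(\cdot\mid b,y)$ has Fisher information at most $C_0p$.
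\item[(ii)] For each fixed $k$ and each $\theta\in\Theta_p$ there is a randomized circuit, of polynomial size uniformly in $\theta$, that does the following. From $\cC$ it computes $G$. From $\cC$ and $(b,y)$ it computes $R_\theta(b,y)$ with error $p^{-k}$ and samples $Q_\theta(\cdot\mid b,y)$ with total variation error $p^{-k}$.
\item[(iii)] Suppose $A_+$ and $A_-$ are nonempty and $|\log(|A_+|/|A_-|)|\le2C_0+1$. Then $I_G(\theta)\ge c_0p^2$ on $\Theta_p$. Also, for $\theta\in\Theta_p$, the law $P_{G,\theta}$ is within total variation distance $\exp(-p^\gamma)$ of the mixture of the $Q_\theta(\cdot\mid b,y)$ over accepted inputs with weights proportional to
$$
\exp\{b\Lambda(\theta)+R_\theta(b,y)\}.
$$
\end{enumerate}
\end{lem}

The proof, which needs no computational assumption, is in the Appendix. It is essential that $\Lambda$ does not depend on $\cC$.

\head{2.4 Asymptotic properties}

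We first record what can be achieved. The arguments are standard; compare Chatterjee (2007) for part (i) and Geyer and Thompson (1992) for the Monte Carlo estimator in part (iii).

\begin{thm}\label{upper}
\begin{enumerate}
\item[(i)] For all $G\in\cG_p$ and $\theta\in\Theta$ we have $\MSE_{G,\theta}(\CL)\le C/(n|E|)$. Consequently $\eff_p(\CL)\ge c/p$.
\item[(ii)] $\eff_p(\ML)\ge1-o(1)$.
\item[(iii)] If $\max\Theta<\theta_\Delta$, then $\eff_p(\CL)\ge c$, and some polynomial estimator has $\eff_p\ge1-o(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The $v$th term of $\psi(\theta)$ is bounded, vanishes if $v$ is isolated, and has mean zero given all coordinates other than $x_v$. Terms at distinct nonadjacent vertices are therefore uncorrelated, and $\var\psi(\theta)\le C|E|$. On $\Theta$ we have
$$
-\psi'=\sum_vs_v^2\sech^2(\theta s_v)\ge c\sum_vs_v^2 .
$$
All one-site conditional probabilities are bounded below, so $\E s_v^2\ge c$ for every vertex that is not isolated. Thus $\sum_vs_v^2$ has mean at least $c|E|$, and it never exceeds $C|E|$. By Hoeffding's inequality, $-\bar\psi'\ge c|E|$ throughout $\Theta$ except with probability $e^{-cn}$. Now \eqref{clip} bounds the mean squared error by $C/(n|E|)+Ce^{-cn}\le C'/(n|E|)$. The efficiency bound follows from $I_G\le|E|^2$.

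(ii) Write $I=I_G$ and $\mu(\theta)=\E_\theta T$, so that $\mu'=-I$. Differentiating $\E_\theta\psi(\theta)=0$ gives $|\cov(\psi,T)|=\E|\psi'|\ge c|E|$. Hence $I\ge c|E|$ by the Cauchy--Schwarz inequality. Since $-I'$ is the third central moment of $T$,
\begin{equation}\label{slow}
|I'|\le2|E|\,I .
\end{equation}
The value $\mu(\ML)$ is the point of $\mu(\Theta)$ nearest to $\bar T$, so $|\mu(\ML)-\mu(\theta)|\le|\bar T-\mu(\theta)|$. Put $a=p^{-1/4}$. If $|\ML-\theta|\le a/|E|$, then \eqref{slow} gives $|\ML-\theta|\le e^{2a}|\bar T-\mu(\theta)|/I(\theta)$. Otherwise $|\bar T-\mu(\theta)|\ge e^{-2a}aI(\theta)/|E|$. By Bernstein's inequality the second event has probability at most $2\exp\{-cna^2I(\theta)/|E|^2\}\le2\exp(-c'\sqrt p)$. Thus the mean squared error is at most $e^{4a}/\{nI(\theta)\}$ plus a negligible term.

(iii) Chen, Liu and Vigoda (2021) proved that, uniformly over $\cG_p$ and over compact sets of $\theta$ below $\theta_\Delta$, the random-scan Gibbs sampler is within total variation distance $\epsilon$ of $P_{G,\theta}$ after $Cp\log(p/\epsilon)$ steps. Letting $\epsilon\to0$ shows that its spectral gap is at least $c/p$. Therefore $I\le C\sum_v\E\var(T\mid x_u,\,u\ne v)\le C'|E|$, and (i) gives $\eff_p(\CL)\ge c$.

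Use the sampler to estimate $\mu$ on a grid of mesh $n^{-2}$ in $\Theta$, with error at most $n^{-2}$ and total failure probability at most $n^{-4}$. Return the grid point whose estimate is nearest to $\bar T$. This takes polynomial time. As $c|E|\le I\le|E|^2$, the result differs from $\ML$ by at most $C|E|/n^2=o\{(nI)^{-1/2}\}$ outside the failure event. The claim follows from (ii).
\end{proof}

We now come to the main result.

\begin{thm}\label{main}
Assume SXDH, and let $\theta_0>\theta_\Delta$ be an interior point of $\Theta$. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and sets $\cH_p\subset\cG_p\times\Theta$ with the following property. Let $p^2\le n\le p^{O(1)}$, let $\hat\theta$ be any polynomial estimator, and put $r_p=2\cosh^2(\theta_0)/(np)$. Then, for all large $p$:
\begin{enumerate}
\item[(i)] $I_G(\theta)\ge c_\varepsilon p^2$ on $\cH_p$, and hence $\MSE_{G,\theta}(\ML)=O(r_p/p)$ on $\cH_p$;
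\item[(ii)] $\MSE_{G,\theta}(\CL)\le(1+\varepsilon)r_p$ for every $(G,\theta)\in\cH_p$;
\item[(iii)] $\MSE_{G,\theta}(\hat\theta)\ge(1-\varepsilon)r_p$ for some $(G,\theta)\in\cH_p$.
\end{enumerate}
In particular, if $\max\Theta>\theta_\Delta$, every polynomial estimator has $\eff_p(\hat\theta)\le C/p$ for all large $p$, where $C$ depends only on $\Delta$ and $\Theta$.
\end{thm}

\begin{proof}
Let $\delta>0$ be small, and put $p'=\lfloor\delta p\rfloor$ and $h=\lfloor(p-p')/2\rfloor$. We apply Lemma~\ref{embed} with $p'$ in place of $p$, and Lemma~\ref{hidden} with $\lambda=\lfloor p^{\gamma'}\rfloor$. Let $N_0=2^{\lfloor\lambda/2\rfloor}$. From a key we build, in polynomial time, a circuit for which $A_+=A$ and $A_-$ consists of the binary codes of $0,\dots,N_0M-1$. If $\gamma'>0$ is small enough, this circuit has at most $(p')^\gamma$ wires. The \emph{graph of the key} is the graph attached to this circuit, together with $h$ further disjoint edges and at most one isolated vertex. It belongs to $\cG_p$.

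For $\theta\in\Theta_{p'}$ define
$$
N(\theta)=\big\lceil N_0e^{-2\Lambda(\theta)}\big\rceil ,
$$
which is at most $2^{\lambda-1}$ for large $p$. Let $\cH_p$ consist of the pairs $(G,\theta)$ in which $\theta\in\Theta_{p'}$ and $G$ is the graph of a possible key for $\beta=1$ and $N=N(\theta)$. For such a pair,
\begin{equation}\label{balance}
\frac{|A_+|e^{\Lambda(\theta)}}{|A_-|e^{-\Lambda(\theta)}}=1+O(1/N_0).
\end{equation}
So Lemma~\ref{embed}(iii) applies. Fisher information adds over components, and (i) follows with the help of Theorem~\ref{upper}(ii).

For (ii), each of the $h$ extra edges contributes $-2(x_ux_v+\tanh\theta)$ to $\psi$. The rest of $\psi$ is nonincreasing, is independent of these terms, and has variance at most $Cp'$. By \eqref{clip},
$$
2h\,|\tanh\CL-\tanh\theta|\le|\bar\psi(\theta)|,\qquad
\E\bar\psi(\theta)^2\le\frac{4h\sech^2\theta+Cp'}{n}.
$$
As $|\psi|\le Cp$, Hoeffding's inequality shows that $|\CL-\theta|>n^{-1/4}$ has negligible probability. The mean value theorem then gives
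$$
\MSE_{G,\theta}(\CL)\le\{1+o(1)\}\cosh^4\theta_0\,\frac{4h\sech^2\theta_0+Cp'}{4h^2n}\le\{1+C'\delta+o(1)\}r_p .
$$

For (iii), we define two experiments $\cE_\beta(\theta)$, $\beta=0,1$, for $\theta\in\Theta_{p'}$. Generate a key from $\beta$ and $N(\theta)$, and let $G$ be its graph. Let $\Pi$ be the following law of $(b,y)$: the sign $b$ is uniform; if $b=1$, then $y$ is a string from Lemma~\ref{hidden}; if $b=-1$, then $y$ is uniform on $A_-$. Given the key, generate $n$ independent observations as follows. Draw $(b,y)$ with probability proportional to $\Pi(b,y)e^{R_\theta(b,y)}$. Draw the first $p'$ coordinates from $Q_\theta(\cdot\mid b,y)$. Draw the remaining coordinates from their Ising law at $\theta$. Let $m_\beta(\theta)$ be the mean squared error of $\hat\theta$ applied to $G$ and these observations, averaged also over the key.

First take $\beta=1$. By Lemma~\ref{hidden}(i), \eqref{balance} and Lemma~\ref{embed}(iii), the law of the sample given the key is at negligible distance from $P_{G,\theta}^{\otimes n}$. Hence, uniformly in $\theta$,
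\begin{equation}\label{real}
m_1(\theta)\le\max_{G:\,(G,\theta)\in\cH_p}\MSE_{G,\theta}(\hat\theta)+o(r_p).
\end{equation}

Next take $\beta=0$. By Lemma~\ref{hidden}(ii), neither the law of the key nor $\Pi$ depends on $\theta$. Even if the key and the pairs $(b,y)$ are revealed, Lemma~\ref{embed}(i) bounds the Fisher information of the experiment by
$$
n\big(C_0^2+C_0p'+h\sech^2\theta\big)\le\{1+C\delta+o(1)\}/r_p .
$$
The van Trees inequality (Gill and Levit (1995)) says that the Bayes risk is at least the reciprocal of the average information plus the information of the prior. The prior density $p'\cos^2\{\pi p'(\theta-\theta_0)/2\}$ on $\Theta_{p'}$ has information $\pi^2p'^2=o(1/r_p)$. So there is $\theta_p\in\Theta_{p'}$ with
\begin{equation}\label{ideal}
m_0(\theta_p)\ge\{1-C\delta-o(1)\}r_p .
\end{equation}

Finally we compare the two experiments at $\theta_p$. Consider a circuit that receives a key and polynomially many strings, generated from $N(\theta_p)$ and an unknown $\beta$. It computes $G$. It obtains the pairs $(b,y)$ by drawing from $\Pi$ and accepting with probability $e^{R_{\theta_p}(b,y)-1}\ge e^{-2}$. It then generates the observations, runs $\hat\theta$, and accepts with probability $(\hat\theta-\theta_p)^2/|\Theta|^2$, where $|\Theta|$ is the length of $\Theta$. By Lemma~\ref{embed}(ii), all this can be done in polynomial size with total error at most $1/(np^2)$. The acceptance probability is then $m_\beta(\theta_p)/|\Theta|^2+o(r_p)$. Since $r_p$ is inverse polynomial, Lemma~\ref{hidden}(iii) gives $|m_1(\theta_p)-m_0(\theta_p)|=o(r_p)$. Together with \eqref{real} and \eqref{ideal}, this proves (iii) once $\delta$ is small enough. The same choice completes (ii).

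For the last assertion take $\varepsilon=1/2$. At the pair given by (iii), we have $nI_G(\theta)\MSE_{G,\theta}(\hat\theta)\ge c_{1/2}\,p$.
\end{proof}

On $\cH_p$ the graph contains an encryption of $N(\theta)$. The comparison with maximum likelihood does not depend on this feature, because Theorem~\ref{upper}(ii) holds for every graph at every $\theta\in\Theta$. The sets $\cH_p$ serve only to locate a pair at which a given polynomial estimator falls short.

\head{3. Application}

In this section we assume SXDH and $\max\Theta>\theta_\Delta$, and $n\ge p^2$ remains polynomial in $p$.

The first consequence concerns the design of composite likelihoods. One may enlarge the blocks, choose blocks and weights from the data, add Monte Carlo corrections, or use another criterion altogether. As long as the whole procedure runs in polynomial time, Theorem~\ref{main} applies to it. By Theorem~\ref{upper}(i), no such procedure improves the worst-case efficiency of the unweighted one-site composite likelihood by more than a constant factor. The upper bound $C/p$ also holds for any class of coloured models that includes the one-colour models \eqref{model} among its members. In particular, the Ising analogue of the question of Shah, Shah and Wornell (2023) has a negative answer at polynomial sample sizes.

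The second consequence concerns sparse estimation. Suppose that $G$ is unknown, so that the model is sparse and all its nonzero interactions are equal. The graph can be recovered in polynomial time (Bresler (2015)), and one can then compute the composite likelihood estimator of the true submodel. This is the kind of oracle considered by Gao and Massam (2012). One might hope to imitate the maximum likelihood estimator of the true submodel instead. Theorem~\ref{main} shows that no polynomial procedure comes within a factor $o(p)$ of its risk uniformly over $\cG_p\times\Theta$, since none does so even when it is told the graph.

\head{4. Conclusion}

For the one-parameter antiferromagnetic Ising model on graphs of bounded degree, and under SXDH, the best worst-case efficiency available in polynomial time falls from full efficiency to order $1/p$ when the parameter range crosses $\theta_\Delta$. Composite likelihood has efficiency bounded away from zero below the threshold and has the optimal order above it.

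The result has three limitations. First, it is conditional. The Monte Carlo estimator in Theorem~\ref{upper}(iii) needs only a polynomial-time sampler, which exists for every $\theta$ if $\mathrm P=\mathrm{NP}$ (Jerrum, Valiant and Vazirani (1986)). An unconditional proof would therefore separate these classes. SXDH enters only through Lemma~\ref{hidden}, and it concerns classical computation. Second, the hard graphs are specially constructed, and better estimators may exist on lattices or other given graphs. Third, we have not treated the case $\max\Theta=\theta_\Delta$.

\bigskip
\noindent{\large\bf References}
\begin{description}\setlength{\itemsep}{0pt}
\item Besag, J. (1975). Statistical analysis of non-lattice data. \emph{The Statistician} \textbf{24}, 179--195.
\item Bez\'akov\'a, I., Blanca, A., Chen, Z., \v Stefankovi\v c, D. and Vigoda, E. (2020). Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. \emph{Journal of Machine Learning Research} \textbf{21}.
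\item Bogdanov, A., Mossel, E. and Vadhan, S. (2008). The complexity of distinguishing Markov random fields. \emph{Proceedings of APPROX--RANDOM}, 331--342.
\item Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. \emph{Proceedings of STOC}, 771--782.
\item Bresler, G., Gamarnik, D. and Shah, D. (2014). Hardness of parameter estimation in graphical models. \emph{Advances in Neural Information Processing Systems} \textbf{27}.
\item Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. \emph{Proceedings of FOCS}, 223--231.
\item Chatterjee, S. (2007). Estimation in spin glasses: a first step. \emph{Annals of Statistics} \textbf{35}, 1931--1946.
\item Chen, Z., Galanis, A., Goldberg, L. A., Perkins, W., Stewart, J. and Vigoda, E. (2021). Fast algorithms at low temperatures via Markov chains. \emph{Random Structures and Algorithms} \textbf{58}, 294--321.
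\item Chen, Z., Liu, K. and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{Proceedings of STOC}, 1537--1550.
\item Decatur, S., Goldreich, O. and Ron, D. (1999). Computational sample complexity. \emph{SIAM Journal on Computing} \textbf{29}, 854--879.
\item Dillon, J. V. and Lebanon, G. (2010). Stochastic composite likelihood. \emph{Journal of Machine Learning Research} \textbf{11}, 2597--2633.
\item Galanis, A., \v Stefankovi\v c, D. and Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. \emph{Combinatorics, Probability and Computing} \textbf{25}, 500--559.
\item Gao, X. and Massam, H. (2012). Composite likelihood estimation of sparse Gaussian graphical models with symmetry. arXiv:1208.4275.
\item Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. \emph{Journal of the Royal Statistical Society, Series B} \textbf{54}, 657--699.
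\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}, 59--79.
\item Groth, J. and Sahai, A. (2012). Efficient noninteractive proof systems for bilinear groups. \emph{SIAM Journal on Computing} \textbf{41}, 1193--1232.
\item H\o jsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. \emph{Journal of the Royal Statistical Society, Series B} \textbf{70}, 1005--1027.
\item Jenssen, M., Keevash, P. and Perkins, W. (2020). Algorithms for \#BIS-hard problems on expander graphs. \emph{SIAM Journal on Computing} \textbf{49}, 681--710.
\item Jerrum, M. R., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science} \textbf{43}, 169--188.
\item Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. \emph{International Conference on Learning Representations}.
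\item Koteck\'y, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. \emph{Communications in Mathematical Physics} \textbf{103}, 491--498.
\item Liang, P. and Jordan, M. I. (2008). An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. \emph{Proceedings of ICML}, 584--591.
\item Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemporary Mathematics} \textbf{80}, 221--239.
\item Lindsay, B. G., Yi, G. Y. and Sun, J. (2011). Issues and strategies in the selection of composite likelihoods. \emph{Statistica Sinica} \textbf{21}, 71--105.
\item Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. \emph{Combinatorica} \textbf{8}, 261--277.
\item Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. \emph{Electronic Journal of Statistics} \textbf{9}, 2370--2390.
\item Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A. and Risteski, A. (2023). Provable benefits of score matching. arXiv:2306.01993.
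\item Shah, A., Shah, D. and Wornell, G. W. (2023). On computationally efficient learning of exponential family distributions. arXiv:2309.06413.
\item Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. \emph{Annals of Probability} \textbf{42}, 2383--2416.
\item Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. \emph{Proceedings of AISTATS}.
\end{description}

\head{Appendix}

We prove Lemma~\ref{embed}. Put $t=\tanh\theta$ and $t_0=\tanh\theta_0$. Reductions for counting only have to preserve the partition function roughly. Here we need the distribution itself to negligible error, together with a sampler. We therefore use gadgets of constant size and arrange them on expanders, where the low-temperature method of Jenssen, Keevash and Perkins (2020) applies.

\step{Two known constructions.}
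The first is the gadget of Sly and Sun (2014), specialized to zero field and to the terminals on one side of their bipartite graph. Since $\theta_0>\theta_\Delta$, there is $m\in(0,1)$ with the following property. For all $k\ge1$ and $\epsilon>0$ there is a finite simple graph $H$ of degree at most $\Delta$, with $k$ \emph{terminals} of degree at most $\Delta-1$, such that the law $f_\theta$ of the terminal spins under $P_{H,\theta}$ satisfies
\begin{equation}\label{gadget}
|f_{\theta_0}/f_*-1|\le\epsilon,\qquad f_*(\sigma)=\frac12\sum_{z=\pm1}\prod_{i=1}^k\frac{1+mz\sigma_i}2 .
\end{equation}
We use $k=6d+1$. The constants $d$ and $\epsilon\le1/4$ are chosen below.

The second is the family of $6$-regular Ramanujan graphs of Lubotzky, Phillips and Sarnak (1988). They are Cayley graphs on three generators and their inverses. For every large $B$, one of them has between $B/4$ and $B$ nodes and girth at least $c\log B$. Its second eigenvalue is at most $2\sqrt5$. Hence at least $|F|/2$ edges leave any set $F$ containing at most half of its nodes.

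\step{From the circuit to a multigraph.}
We take circuits to consist of NOT gates and NAND gates with two distinct inputs. Create one vertex for each wire and a reference vertex $o$. Given spins $\xi$ on these vertices, call wire $a$ false if $\xi_a=\xi_o$. For a NOT gate, join its input to its output. For a NAND gate with inputs $a,a'$ and output $a''$, add the triangles $aa'a''$, $aa''o$ and $a'a''o$. The gate is evaluated correctly exactly when none of the three triangles has equal spins throughout. Join the output wire of the circuit to $o$. Finally add two vertices, called $1$ and $2$, joined to $o$ and to the first input wire respectively. We code the first bit by $b=1$ for false.

Let $\cE(\xi)$ be the sum of $\xi_a\xi_{a'}$ over all these edges, with multiplicity. Evaluating the circuit on $(b,y)$, and giving vertices $1$ and $2$ spins opposite to their neighbours, defines two opposite vectors $\pm\xi(b,y)$. They satisfy $\xi_1\xi_2=b$. A triangle contributes $3$ to $\cE$ if its spins are equal and $-1$ otherwise. So, if some input is accepted, the minimizers of $\cE$ are exactly the vectors $\pm\xi(b,y)$ with $(b,y)$ accepted. Every other vector exceeds the minimum by at least $2$.

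\step{The graph $G$.}
Replace each vertex $a$ by a Ramanujan graph $B_a$, called a \emph{block}. We call its vertices \emph{nodes}. The blocks $B_1,B_2$ are copies of one graph with between $c_1p/4$ and $c_1p$ nodes. The other blocks have between $\sqrt p/4$ and $\sqrt p$ nodes. We join blocks by \emph{links} with pairwise distinct endpoints, of two kinds.

Each edge $aa'$ of the multigraph gives $L_0=\lceil C_1p^\gamma\rceil$ \emph{logical links} between $B_a$ and $B_{a'}$, where $C_1=4/(t_0m^2)$. Between $B_1$ and $B_2$ we also put \emph{balancing links}: $L_2=\lfloor|B_1|/3\rfloor$ long ones and $L_1\le L_2$ short ones. Let $\rho=\lceil3\gamma\log p\rceil$. We require each endpoint of a logical link to be at distance more than $\rho$, within its block, from every other link endpoint. There are $O(p^{2\gamma})$ logical links. For small $\gamma$ we have $p^{2\gamma}6^\rho=o(\sqrt p)$, so the endpoints can be chosen greedily, and every block has girth greater than $2\rho+2$. Each of $B_1,B_2$ contains exactly $L_0$ endpoints of logical links. We fix all endpoints in these two blocks independently of the circuit. The blocks and links form the \emph{skeleton}, which has degree at most $7$.

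Now replace each node by a copy of $H$. Divide the terminals of $H$, once and for all, into six ordered groups of size $d$, indexed by the generators and their inverses, and one remaining terminal. Replace each block edge by $d$ paths of length two, which join in order the terminals of the two groups that label it. Replace each link by a path between the remaining terminals of its two nodes. This path has a fixed even length $j$ for a long link, and length one for every other link. Each terminal meets at most one path, so the degree is at most $\Delta$. The numbers $L_1$ and $j$ are chosen below. After that we take $c_1$ so small that there are at most $p$ vertices, and add isolated vertices to obtain $G\in\cG_p$.

\step{Auxiliary states.}
We write $f_\theta$ exactly as a mixture of product laws,
$$
f_\theta(\sigma)=\sum_z\pi_\theta(z)g(\sigma\mid z).
$$
There are two \emph{good} states $z=\pm1$, each with $\pi_\theta(z)=(1-2\epsilon)/2$. In these the terminals are independent with mean $mz$. There is also one \emph{bad} state for each $\sigma\in\{-1,1\}^k$. In it the terminals equal $\sigma$, and $\pi_\theta(\sigma)=f_\theta(\sigma)-(1-2\epsilon)f_*(\sigma)$. By \eqref{gadget}, the weights of the bad states are positive for real $\theta$ near $\theta_0$. Their sum is $2\epsilon$.

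Let $\sigma_v$ denote the terminal spins at node $v$. Give a pair $(x,z)$ the weight
\begin{equation}\label{joint}
e^{-\theta T(x)}\prod_v\frac{\pi_\theta(z_v)\,g(\sigma_v\mid z_v)}{f_\theta(\sigma_v)} .
\end{equation}
Summing over $z$ returns $e^{-\theta T(x)}$. To sum over $x$, note that the interior of a path of length $i$ with end spins $\sigma,\sigma'$ contributes $2^{i-1}(\cosh\theta)^i\{1+(-t)^i\sigma\sigma'\}$. So, up to a factor that does not depend on $z$, the weight of $z$ is
\begin{equation}\label{zweight}
\prod_v\pi_\theta(z_v)\prod_{\text{paths}}\{1+(-t)^i\mu\mu'\},
\end{equation}
where $\mu,\mu'$ are the means under $g$ of the two end terminals. This is a model with pairwise interactions on the skeleton. Given $z$, the vector $x$ is easy to sample. The paths with their end terminals, and the unused terminals, are independent. The copies of $H$ are then independent given their terminals. All these pieces have constant size.

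On the long links we replace $t^j$ for the moment by a free complex parameter $\omega$ with $|\omega|\le1/2$. We let $\theta$ range over a small complex disc $\cD$ about $\theta_0$. We choose $\cD$ so that $|t|\le t_1<1$ and $|(1-t^2m^2)/(1+t^2m^2)|\le\zeta<1$ on it. Any two values of one link factor then have a ratio of modulus at most $K=\max\{3,(1+t_1)/(1-t_1)\}$.

\step{Defects.}
Fix a spin vector $\xi$ on the multigraph. Its \emph{ground state} has $z_v=\xi_a$ for all $v\in B_a$. A node of $B_a$ in any other state is a \emph{defect}; it is either bad or \emph{flipped}, meaning $z_v=-\xi_a$. Let $U$ be the set of defects and $F\subset U$ the set of flipped nodes. Suppose that $F$ contains at most half of each block. At least $|F|/2$ block edges leave $F$. Relative to the ground state, each of them costs a factor of modulus at most $\zeta^d$, unless it ends at a bad node. A bad node meets only six block edges, and every node meets at most one link. Suppose the weights of the bad states have absolute sum at most $3\epsilon$. Then the relative weights, summed in modulus over the bad states and over all such $F\subset U$, total at most
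\begin{equation}\label{peierls}
\{K(\zeta^{d/2}+C_d\epsilon)\}^{|U|}\le\eta^{|U|},
\end{equation}
where $C_d$ depends only on $d$, $t_1$ and $\zeta$. We can make $\eta$ as small as we wish. First choose $d$ large, then $\epsilon$ small, then $H$. Finally shrink $\cD$ so that on it the absolute sum is at most $3\epsilon$, the functions $Z_H$ and $\cosh$ stay away from zero, and $\pi_\theta>0$ for real $\theta$. None of these choices depends on $j$ or $L_1$.

A \emph{polymer} is a connected set $U$ of skeleton nodes containing less than half of each block. Its weight $w(U)$ is the total relative weight of the configurations with defect set $U$. Two polymers are \emph{compatible} if their union is not connected. Relative weights multiply over compatible polymers. At most $(7e)^s$ connected sets of size $s$ contain a given node. By \eqref{peierls} we may therefore fix $\eta\le10^{-3}$ so that
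\begin{equation}\label{kp}
\sum_{U\ni v}|w(U)|e^{2|U|}\le\kappa/8\quad\text{for every node }v,\qquad\text{where }\kappa=t_0m^2/100 .
\end{equation}
For a set $S$ of nodes, let $\Xi(S)$ be the sum of $\prod w(U)$ over families of pairwise compatible polymers contained in $S$. A polymer incompatible with $U$ contains one of at most $8|U|$ specified nodes. So \eqref{kp} implies the condition of Koteck\'y and Preiss (1986) with size functions $\kappa|U|$ and $|U|$. Their theorem, with clusters grouped by their union, gives $\Xi(S)\ne0$ and
\begin{equation}\label{cluster}
\log\Xi(S)=\sum_{S'\subset S}\phi(S'),\qquad\sum_{S\ni v}|\phi(S)|e^{|S|}\le\kappa .
\end{equation}
Here $\phi(S)$ vanishes unless $S$ is connected, and it is an analytic function of the weights of the polymers in $S$.

Now let $\theta$ be real and $\omega=t^j$. Let $\Omega_\xi$ be the set of $z$ for which less than half of each block is defective. These sets are disjoint. Let $\Omega'_\xi\supset\Omega_\xi$ be the set of $z$ for which every component of the defect set is a polymer. Write $W_\theta(\xi)$ for the total weight \eqref{joint} of the pairs with $z\in\Omega'_\xi$, and $\nu_{\theta,\xi}$ for the corresponding conditional law.

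Suppose that in some block $B$ neither good state holds a strict majority. Condition on the states outside $B$, and measure defects in $B$ from its more frequent good state. The argument for \eqref{peierls} applies, with $|U|\ge|B|/2$. So this event has probability at most $2\cdot2^{|B|}\eta^{|B|/2}\le e^{-|B|}$. Next, under $\nu_{\theta,\xi}$, any given polymers are all present with probability at most the product of their weights. The number $Y$ of defects in $B$ therefore satisfies
$$
\E e^{Y}\le\prod_{U\cap B\ne\emptyset}\{1+w(U)e^{|U|}\}\le e^{\kappa|B|},
$$
and $Y\ge|B|/2$ has probability at most $e^{-|B|/3}$. Summing these two bounds over the blocks gives
\begin{equation}\label{phases}
Z_G(\theta)=\{1+O(e^{-c\sqrt p})\}\sum_\xi W_\theta(\xi).
\end{equation}
It also shows that $P_{G,\theta}$ is within $O(e^{-c\sqrt p})$ of the law of $x$ under the mixture of the $\nu_{\theta,\xi}$ with weights proportional to $W_\theta(\xi)$.

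\step{The weight of a spin vector.}
The quantity $\log W_\theta(\xi)$ is the sum of a term not depending on $\xi$, the logarithms of the link factors in the ground state, and $\sum_S\phi(S)$. Each of these three parts is analytic and $O(p)$ on $\cD$. The weights $\pi_\theta$ are invariant under a change of sign. Hence $\phi(S)$ depends on $\xi$ only through the products $\xi_a\xi_{a'}$ of links with an endpoint in $S$. We divide the connected sets $S$ into three classes.

The first class consists of the sets with $|S|\le\rho$ that contain an endpoint of a logical link. Such a set meets no other link. By the girth bound, all logical links have the same neighbourhood of radius $\rho$, including the labelling of edges by generators. So these sets, together with the ground-state factor, contribute a constant minus $J(\theta)\xi_a\xi_{a'}$ for each logical link, with one function $J$. By \eqref{cluster}, $|J-\artanh(tm^2)|\le2\kappa$. Thus $J\ge t_0m^2/2$ on $\Theta_p$.

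The second class consists of the sets with $|S|>\rho$ that contain an endpoint of a logical link. Call their total contribution $R_\theta(\xi)$. By \eqref{cluster}, $|R_\theta(\xi)|\le Cp^{2\gamma}e^{-\rho}\le1$ on $\cD$.

A set in the third class contains no endpoint of a logical link. Its contribution depends on $\xi$ only if it lies in $B_1\cup B_2$, and then only through $\xi_1\xi_2$. These sets, together with the ground-state factors of the balancing links, contribute a constant plus $\Lambda\xi_1\xi_2$. The function $\Lambda=\Lambda(\theta,\omega)$ does not depend on the circuit. Altogether, with $\omega=t^j$,
\begin{equation}\label{logW}
\log W_\theta(\xi)=\Phi(\theta)-L_0J(\theta)\cE(\xi)+\Lambda\,\xi_1\xi_2+R_\theta(\xi),
\end{equation}
where every term is analytic and $O(p)$ on $\cD$.

\step{The choice of $L_1$ and $j$.}
We have
$$
\Lambda(\theta,\omega)=-L_1\artanh(tm^2)+L_2\artanh(\omega m^2)+\Psi(\theta,\omega),
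$$
where $\Psi$ is half the difference between the sums of $\phi(S)$ over the third class at $\xi_1\xi_2=1$ and at $\xi_1\xi_2=-1$. At $\omega=0$ only sets meeting a short balancing link contribute, so $|\Psi(\theta,0)|\le2\kappa L_1$. Only sets meeting a long link depend on $\omega$, so $|\Psi(\theta,\omega)-\Psi(\theta,0)|\le4\kappa L_2$. By the Schwarz lemma this difference is at most $8\kappa L_2|\omega|$. Cauchy's estimates now give, at $\theta=\theta_0$ and $0<\omega\le1/4$,
\begin{equation}\label{partials}
\partial_\omega\Lambda\ge(m^2-16\kappa)L_2\ge m^2L_2/2,\qquad|\partial_\theta\Lambda|\le C(L_1+L_2\omega).
\end{equation}
The constants in this step do not depend on $j$ until $j$ is fixed.

Put $\omega_0=t_0^j$. The value $\Lambda(\theta_0,\omega_0)$ is positive when $L_1=0$, and negative when $L_1\ge CL_2\omega_0$. Adding one short link changes it by at most $\artanh(t_0m^2)+4\kappa$, because only sets containing a new endpoint are affected. So we can choose $L_1\le CL_2\omega_0+1$ with $|\Lambda(\theta_0,\omega_0)|\le C$. From now on write $\Lambda(\theta)=\Lambda(\theta,t^j)$. By \eqref{partials},
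$$
\Lambda'(\theta_0)\ge L_2\omega_0\Big\{\frac{jm^2(1-t_0^2)}{2t_0}-C\Big\}-C .
$$
Fix an even $j$ so large that the term in braces is at least $1$, that $t_1^j\le1/4$, and that the range used for $L_1$ lies below $L_2$. Then fix $c_1$. Since $\Lambda$ is analytic and $O(p)$ on $\cD$, we obtain
\begin{equation}\label{slope}
\Lambda(\theta_0+s/p)=\Lambda(\theta_0)+a_ps+O(1/p)\quad(|s|\le1),\qquad c\le a_p\le C .
\end{equation}
In particular $|\Lambda|\le C_0$ on $\Theta_p$ for a suitable $C_0$.

\step{Proof of (i).}
Put $R_\theta(b,y)=R_\theta(\xi(b,y))$, which is the same for both signs of $\xi(b,y)$. Let $Q_\theta(\cdot\mid b,y)$ be the law of $x$ under $\nu_{\theta,\xi}$, where $\xi=\pm\xi(b,y)$ has a uniform sign. The bounds on $R_\theta$ follow from its bound on $\cD$ and Cauchy's estimate. The support of $\nu_{\theta,\xi}$ does not depend on $\theta$. Its log-density is the logarithm of \eqref{joint} minus $\log W_\theta(\xi)$. Both have second derivative $O(p)$ on $\Theta_p$, so the Fisher information of $\nu_{\theta,\xi}$ is $O(p)$. Discarding $z$ and the sign cannot increase it. Enlarging $C_0$ gives (i).

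\step{Proof of (ii).}
The blocks, the gadget, $L_1$ and a sufficiently accurate value of $\theta$ are built into the computing circuit. The construction of $G$ then takes polynomial time. Let $s=\lceil(k+3)\log p\rceil$, where $k$ is now the exponent in (ii). There are polynomially many connected sets of size at most $s$. For each of them, $w(S)$ and
$$
\phi(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\log\Xi(S')
$$
can be computed by enumeration with $e^{O(s)}$ arithmetic operations. By \eqref{cluster}, omitting larger sets changes $R_\theta$ by at most $pe^{-s}$.

By \eqref{kp}, a polymer larger than $s$ occurs under $\nu_{\theta,\xi}$ with probability at most $pe^{-s}$. It is therefore enough to sample a compatible family from the $n_0=p^{O(1)}$ remaining polymers, with probability proportional to the product of the weights. We use a simple version of the polymer dynamics of Chen, Galanis et al.\ (2021). Pick one of the $n_0$ polymers uniformly, and resample its presence from the conditional law. Measure the distance between two families by the total size of the polymers in their symmetric difference. If they differ in a single polymer $U$, the natural coupling changes the expected distance by at most
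$$
\frac1{n_0}\Big\{-|U|+\sum_{U'\text{ incompatible with }U}|U'|w(U')\Big\}\le-\frac{|U|}{2n_0},
$$
by \eqref{kp}. Path coupling (Bubley and Dyer (1997)) shows that $O(n_0\log p)$ steps give error at most $p^{-k-1}$. We then sample the states inside each polymer by enumeration, and sample $x$ given $z$ as described after \eqref{zweight}.

\step{Proof of (iii).}
The multigraph has at most $p^\gamma+3$ vertices. By \eqref{logW}, the total weight of the vectors that do not minimize $\cE$, divided by the weight of any one minimizer, is at most
$$
2^{p^\gamma+3}\exp(-2L_0J+2C_0+2)\le\exp(-2p^\gamma).
$$
The minimizers are the vectors $\pm\xi(b,y)$ for accepted inputs. Their weights are proportional to $\exp\{b\Lambda(\theta)+R_\theta(b,y)\}$. With the statement following \eqref{phases}, this proves the total variation bound.

On $\Theta_p$ we have $R_\theta=R_{\theta_0}+O(1/p)$. Put $z_\pm=\sum_{y\in A_\pm}e^{R_{\theta_0}(\pm1,y)}$. By hypothesis, $z_+/z_-$ is bounded above and below by positive constants. Equations \eqref{phases} and \eqref{logW} give
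$$
\log Z_G(\theta)=\tilde\Phi(\theta)+\log\{z_+e^{\Lambda(\theta)}+z_-e^{-\Lambda(\theta)}\}+O(1/p),\qquad\tilde\Phi''=O(p).
$$
Take the second difference of both sides at $\theta_0$ with step $1/p$. The term $\tilde\Phi$ contributes $O(1/p)$. The function $\Lambda\mapsto\log(z_+e^\Lambda+z_-e^{-\Lambda})$ is $1$-Lipschitz and has second derivative bounded below on bounded sets. By \eqref{slope} it contributes at least a positive constant. Hence $I_G=(\log Z_G)''\ge cp^2$ at some point of $\Theta_p$. By \eqref{slow}, $I_G$ varies by at most a constant factor over $\Theta_p$. This completes the proof of Lemma~\ref{embed}. \qed

\end{document}
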